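\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\{0,1\}^*}

\begin{document}

\title{Optimal Prefix-Free Machines as\\ Instantaneous Codes for Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The halting inputs of an optimal prefix-free machine form an instantaneous code, so a receiver can split a stream of them into codewords. For the usual universal machines, one flipped bit can destroy the splitting. We ask how much noise it can survive without loss of optimality. Suppose that, for every $i$, at most $t(i)$ of the first $i$ bits of a codeword are flipped, where $t$ is computable, nondecreasing, sublinear, and satisfies $t(2i)=O(t(i))$. We show that some optimal machine keeps all its codeword boundaries if $t(i)=O(\sqrt{i/\log i})$, and that none does if $t(i)/\sqrt{i/\log i}\to\infty$. More generally, we determine the extra length needed by each individual symbol, up to multiplicative and additive constants. We also show that correcting a fixed number $t$ of errors takes exactly $H(s)+t\log_2H(s)+O(1)$ bits, where $H$ is program-size complexity, and we find the leading term of the cost of keeping the boundaries on a binary symmetric channel.
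\end{abstract}

\section{Introduction}

Algorithmic information theory measures the information in a finite binary string $s$ by its \textit{program-size complexity} $H(s)$, the least length of an input on which an \textit{optimal prefix-free machine} outputs $s$. Chaitin~\cite{C75} pictured such a machine as the decoder for a noiseless channel. Its halting inputs are the codewords, its outputs are the symbols, and prefix-freeness lets the receiver tell where each codeword ends. Tadaki~\cite{T10} took up this picture and studied how many codewords a symbol has and how their lengths are distributed.

Instantaneous codes have a familiar weakness. A flipped bit may move the apparent end of a codeword, and then later codewords are misread although they arrived intact. Every machine that simulates the other machines by means of fixed prefixes has this weakness, because its domain contains two strings of the form $w0$ and $w10$. The obvious remedy is to begin each codeword with a description of its length and to protect that description by an error-correcting code. This takes an unbounded number of check bits, even against one error, whereas optimality allows only an additive constant.

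In this paper we ask whether an optimal prefix-free machine can nevertheless remain instantaneous in the presence of noise. We have not found this question in the literature. Coding theory has considered codes which recover the boundaries some time after an error~\cite{Ne62}, error detection with synchronization imposed as a separate constraint~\cite{Ne21}, and Kraft-type inequalities for variable-length error-correcting codes~\cite{BS88,WSU01}. In algorithmic information theory, isoperimetric inequalities have been used to study bit flips in the described string~\cite{BFNV05,KV26}. Here the flips occur in the program.

Section~\ref{prelim} fixes notation. In Section~\ref{boundaries} we allow at most $t(i)$ flips among the first $i$ bits of a codeword, for a computable, nondecreasing, sublinear $t$ with $t(2i)=O(t(i))$. We prove the following. (i) Keeping the boundaries costs a symbol $s$
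\[
  \min_{k\le i\le n}t(i)\sqrt{k/i}
  \qquad\bigl(n=H(s),\ k=H(n)\bigr)
\]
extra bits, up to multiplicative and additive constants. (ii) Consequently an optimal machine can tolerate $\sqrt{i/\log i}$ flips, and no higher order of growth. (iii) For $t(i)=\lceil i^\alpha\rceil$ the cost is bounded when $\alpha<1/2$, and has order $k^\alpha$ when $1/2\le\alpha<1$. In Section~\ref{correction} we show that, for constant $t$, recovering the symbol as well costs $t\log_2n+O(1)$ bits. In Section~\ref{random} the bits are flipped independently with a fixed rational probability $\delta\in(0,1/2)$. Finding the end of a codeword with a fixed probability in $(0,1)$ then costs
\[
  \frac{4\delta(1-\delta)}{(1-2\delta)^2}\,k+O(\sqrt k)
\]
bits.

\section{Preliminaries}\label{prelim}

\subsection{Basic Notation}

We write $\N$ and $\N^+$ for the nonnegative and the positive integers, and identify $\X$ with $\N$ through the length-lexicographic order. The empty string is $\lambda$. Two strings are \textit{comparable} if one is a prefix of the other, equality included. For $A\subseteq\X$ we put $A^{=m}=A\cap\{0,1\}^m$. The \textit{density} of $A\subseteq\{0,1\}^m$ is $\mu(A)=2^{-m}\#A$. Lists are indexed from $0$ when we speak of their $j$th element. The base of $\log$ is $2$, and r.e.\ means recursively enumerable.

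Distances are Hamming distances. By Hoeffding's inequality, a ball of radius $m/2-y$ in $\{0,1\}^m$ has density at most $e^{-2y^2/m}$ for $y\ge0$.

\subsection{Algorithmic Information Theory}

We recall some standard facts~\cite{C75,DH10}. A \textit{prefix-free machine} $C$ is a partial recursive map from $\X$ to $\X$ whose domain contains no two distinct comparable strings. Let $H_C(s)=\min\{|p|\mid C(p)=s\}$. A prefix-free machine $V$ is \textit{optimal} if $H_V\le H_C+O(1)$ for every prefix-free machine $C$. We fix an optimal $U$, write $H=H_U$, and let $s^*$ be the first shortest codeword of $s$ under $U$. Note that $\lambda\notin\Dom U$. We have $H(n)\to\infty$, $H(n)\le2\log(n+1)+O(1)$, and
\begin{equation}\label{lip}
  |H(m)-H(n)|\le2\log(|m-n|+1)+O(1).
\end{equation}

The coding theorem gives, for each r.e.\ prefix-free set $D$ and each prefix-free machine $C$,
\begin{align}
  \#D^{=m}&\le2^{m-H(m)+O(1)},\label{count}\\
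  \#\bigl(C^{-1}(s)\bigr)^{=m}&\le2^{m-H(s)+O(1)}.\label{counts}
\end{align}
See \cite[Theorems 10 and 11]{T10} for sharper statements, the first of which is due to Solovay.

Let $d_0\in\N$ be a constant for \eqref{count} with $D=\Dom U$. Enumerate $\Dom U$ without repetition, and let $P(n,j)$ be the output of $U$ on the $j$th enumerated string of length $n$. Then $P$ is partial recursive, and
\begin{equation}\label{index}
  H(s)=n\ \Longrightarrow\ \exists j<2^{n-H(n)+d_0}\ \ P(n,j)=s.
\end{equation}
The same indexing shows that a machine with few codewords must have long ones.

\begin{lemma}\label{few}
Let $C$ be a prefix-free machine, let $g\colon\N^2\to\N$ be total recursive, and let $d\in\N$. Suppose that
\[
  \#(\Dom C)^{=m}\le2^{m-H(m)-g(H(m),m)+d}
\]
for all $m$. Then $H(s)\le m-g(H(m),m)+O(1)$ whenever $H_C(s)=m$.
\end{lemma}

\begin{IEEEproof}
Consider the inputs $qu$ with $U(q)=m$ and $|u|=m-|q|-g(|q|,m)+d$. They form a prefix-free set. On such an input, read $u$ as a binary numeral $j$ and apply $C$ to the $j$th enumerated element of $(\Dom C)^{=m}$. Taking $q=m^*$ gives the bound.
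\end{IEEEproof}

\section{The Boundaries of Codewords}\label{boundaries}

In this section we determine the cost of keeping the boundaries against worst-case noise.

\begin{definition}
An \emph{error bound} is a nondecreasing total recursive function $t\colon\N^+\to\N^+$ with $t(2i)=O(t(i))$ and $t(i)=o(i)$. Let $\Gamma_t(p)$ be the set of strings of length $|p|$ which, for every $i\le|p|$, differ from $p$ in at most $t(i)$ of the first $i$ positions. Put $\Gamma_t(A)=\bigcup_{p\in A}\Gamma_t(p)$. A prefix-free machine $C$ is \emph{$t$-robust} if $\Gamma_t(\Dom C)$ is prefix-free.
\end{definition}

If $C$ is $t$-robust, the receiver can split a corrupted stream correctly by enumerating $\Gamma_t(\Dom C)$, and can run $C$ on the pieces in parallel. A damaged piece may yield a wrong symbol or none, but it does not affect the other pieces. It is necessary to restrict the errors on prefixes. If $t$ were unbounded and $t(|p|)$ errors could occur anywhere in $p$, then every long codeword could be made to begin with a fixed short one.

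For integers $1\le k\le n$ we define
\[
  \Delta_t(k,n)=\min\bigl\{\,t(i)\sqrt{k/i}\bigm|k\le i\le n\,\bigr\}.
\]
Thus $\Delta_t(k,n)\le t(k)=o(k)$. We put $\Delta_t(n)=\Delta_t(H(n),n)$, with the value $0$ for the finitely many $n$ such that $H(n)>n$. Theorems~\ref{lower} and~\ref{upper} below show that the cost of $t$-robustness for $s$ has order $\Delta_t(H(s))$. We first note that constant factors in $k$ and $n$ do not matter.

\begin{lemma}\label{regular}
For every error bound $t$ and $a\in\N^+$ there is $c$ such that $\Delta_t(k',n')\le c\,\Delta_t(k,n)$ whenever both sides are defined, $k'\le ak$, and $n\le an'$.
\end{lemma}

\begin{IEEEproof}
Let $i$ attain $\Delta_t(k,n)$, and let $i'$ be the point of $[k',n']$ nearest to $i$. Then $i/a\le i'\le ai$. Hence $t(i')=O(t(i))$ and $k'/i'\le a^2k/i$.
\end{IEEEproof}

For the lower bound we need to know that $\Gamma_t$ expands every sparse set. Harper's theorem~\cite{Ha66} does not apply directly, since it allows the errors to occur anywhere. We instead flip bits one at a time against their conditional bias and measure the gain in entropy. The combination of a sequential coupling with the chain rule goes back to Marton~\cite{Ma86}.

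\begin{lemma}\label{expand}
Let $t$ be an error bound, let $1\le k\le n$, and suppose that $R=\Delta_t(k,n)\le k$. If $A\subseteq\{0,1\}^n$ and $\mu(A)\le2^{-6k}$, then
\[
  \#\Gamma_t(A)\ge2^{R/16-1}\#A.
\]
\end{lemma}

\begin{IEEEproof}
Since $A\subseteq\Gamma_t(A)$, we may assume that $R\ge16$ and $A\ne\emptyset$. Write bits as $\pm1$. Let $X$ be uniform on $A$, and let $\xi_1,\dots,\xi_n$ be uniform on $[0,1]$, independent of each other and of $X$. Let $\mathcal F_i$ be generated by the $X_j$ and $\xi_j$ with $j\le i$, and put $b_i=\E[X_i\mid\mathcal F_{i-1}]$. Then
\[
  \prod_{i=1}^n(1+b_iX_i)=1/\mu(A)\ge e^{4k}.
\]
Using $\ln(1+x)\le x$ and $b_iX_i\le1$, we obtain
\begin{equation}\label{bias}
  \sum_{i>k}b_iX_i\ge3k.
\end{equation}

Define $a_i=b_i$ if $i>k$ and $\sum_{j<i}a_j^2<k$, and $a_i=0$ otherwise. Then $Q=\sum_ia_i^2\le2k$. The martingale sum $\sum_ia_i(X_i-b_i)$ has second moment at most $2k$. If $Q<k$, then $a_i=b_i$ for all $i>k$, and this sum exceeds $2k$ by \eqref{bias}. Chebyshev's inequality gives
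\begin{equation}\label{Q}
  \Pr[Q<k]\le1/(2k)\le1/4.
\end{equation}

Put $\theta=R/(4k)$. Let $Z_i=1$ if $a_iX_i>0$ and $\xi_i\le\theta|a_i|/(1+|a_i|)$, and let $Z_i=0$ otherwise. Then $\E[Z_i\mid\mathcal F_{i-1}]=\theta|a_i|/2$. Call $i$ \textit{safe} if $\sum_{j<i}Z_j<t(i)$. Obtain $Y$ from $X$ by flipping each safe position $i$ with $Z_i=1$. Since $t$ is nondecreasing and integer-valued, $Y\in\Gamma_t(X)$.

Every $i\le k$ is safe. For $l\in\N$, consider sums over $j\le\min\{n,4^{l+1}k\}$. By the Cauchy--Schwarz inequality,
\[
  \sum_j\frac{\theta|a_j|}2\le\frac\theta2\sqrt{4^{l+1}k\cdot2k}\le R2^{l-1}.
\]
Hence the martingale sum $\sum_j(Z_j-\theta|a_j|/2)$ has second moment at most $R2^{l-1}$. If some position $i\in(4^lk,4^{l+1}k]$ is unsafe, then $\sum_jZ_j\ge t(i)\ge R2^l$, so the martingale sum is at least $R2^{l-1}$. This has probability at most $2^{1-l}/R$. Summing over $l$, an unsafe position exists with probability at most $4/R\le1/4$. Together with \eqref{Q}, this yields
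\begin{equation}\label{energy}
  \E\sum_{i\text{ safe}}a_i^2\ge k/2.
\end{equation}

Let $h(b)$ be the entropy, in nats, of a $\pm1$ variable with mean $b$. This function is even, and $h'(b)\le-b$ on $[0,1)$. Therefore
\[
  h((1-\theta)b)\ge h(b)+\theta b^2/2.
\]
Given $\mathcal F_{i-1}$, the mean of $Y_i$ is $b_i-\theta a_i$ if $i$ is safe, and $b_i$ otherwise. Since $\mathcal F_{i-1}$ determines $Y_1,\dots,Y_{i-1}$, the chain rule and \eqref{energy} show that the entropy of $Y$ is at least
\[
  \sum_i\E h(b_i)+\frac\theta2\,\E\sum_{i\text{ safe}}a_i^2
  \ge\ln\#A+\frac R{16}.
\]
This entropy is at most $\ln\#\Gamma_t(A)$, and the lemma follows.
\end{IEEEproof}

\begin{theorem}\label{lower}
For every error bound $t$ there is $c>0$ such that every $t$-robust prefix-free machine $C$ satisfies
\[
  H_C(s)\ge H(s)+c\,\Delta_t(H(s))-O(1)
\]
for all $s\in\X$.
\end{theorem}

\begin{IEEEproof}
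The set $D=\Gamma_t(\Dom C)$ is r.e.\ and prefix-free. For large $m$, put $A=(\Dom C)^{=m}$ and $k=\lfloor H(m)/7\rfloor$. Then $\Delta_t(k,m)\le k$, and $\mu(A)\le2^{-6k}$ by \eqref{count}. Since $\Gamma_t(A)=D^{=m}$, Lemma~\ref{expand} and \eqref{count} give
\[
  \#A\le2^{m-H(m)-\Delta_t(k,m)/16+O(1)}.
\]
The integer $\lfloor\Delta_t(k,m)/16\rfloor$ can be computed from $H(m)$ and $m$, so Lemma~\ref{few} applies.

Now let $n=H(s)$ and $m=H_C(s)<\infty$. Since $m\ge n-O(1)$, we may assume that $n$ and $m$ are large. We have just shown that
\begin{equation}\label{gap}
  m\ge n+\Delta_t(k,m)/16-O(1).
\end{equation}
If $m>n+H(n)$, then $m>n+\Delta_t(n)$ and we are done. Otherwise \eqref{lip} gives $H(m)=H(n)+O(\log H(n))$, so $H(n)\le8k$ and $m\le2n$. Lemma~\ref{regular} with $a=8$ then bounds $\Delta_t(n)$ by a multiple of $\Delta_t(k,m)$, with a factor depending only on $t$. The result follows from \eqref{gap}.
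\end{IEEEproof}

We turn to the matching construction. The length of a codeword will be announced by a statistical property of many of its bits. If $2^\ell$ such properties each hold with density close to $2^{-\ell}$, then announcing $\ell$ bits costs little more than $\ell$ bits, however many positions are involved. The choice of a string with the given property remains available to describe the symbol.

We need three ways of making such an announcement. Say that $A,B\subseteq\X$ are \textit{$t$-separated} if no string in $\Gamma_t(A)$ is comparable with a string in $\Gamma_t(B)$. The first way is the usual greedy code. It multiplies the length by a constant.

\begin{lemma}\label{tags}
For every error bound $\tau$ there is a computable sequence of pairwise $\tau$-separated strings $w_1,w_2,\dots$ with $|w_j|=O(\log(j+1))$.
\end{lemma}

\begin{IEEEproof}
Choose an integer $a\ge16$ with $\tau(L)\le L/8$ for all $L\ge a$, and put $L_j=a\lceil\log(j+1)\rceil$. A ball of radius $L_j/4$ in $\{0,1\}^{L_j}$ has density at most $e^{-L_j/8}\le(j+1)^{-2}$. These densities sum to less than $1$. Hence we can successively find $w_l$ of length $L_l$ whose first $L_j$ bits are at distance more than $L_j/4\ge2\tau(L_j)$ from $w_j$, for every $j<l$.
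\end{IEEEproof}

The second way uses majorities. It loses only one bit in total, but requires much room. Given $\tau$, put $e_0=0$, and let $e_j$ be the least $e\in\N^+$, if there is one, such that
\[
  e\ge e_{j-1}+(12j^2\tau(e))^2.
\]
The map $j\mapsto e_j$ is partial recursive. Suppose that $y=y_1\cdots y_J$ and that $e_J$ is defined. Let $M(y)$ consist of the strings of length $e_J$ in which, for each $j\le J$, the bit $y_j$ outnumbers the opposite bit by more than $2\tau(e_j)$ in the block of positions $(e_{j-1},e_j]$.

\begin{lemma}\label{majority}
For every error bound $\tau$ the following hold, (i) and (ii) whenever the sets in them are defined.
\begin{enumerate}
\item $\mu(M(y))\ge2^{-|y|-1}$.
\item If $y$ and $y'$ are not comparable, then $M(y)$ and $M(y')$ are $\tau$-separated.
\item If $144J^5\tau(i)^2\le i$, then $e_J$ is defined and $e_J\le i$.
\end{enumerate}
\end{lemma}

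\begin{IEEEproof}
Let the $j$th block have length $L$, and put $u=\tau(e_j)$. There are at most $2u+1\le3u$ values of the number of ones for which neither bit leads by more than $2u$. Each has probability at most $L^{-1/2}\le1/(12j^2u)$. By symmetry and independence,
\[
  \mu(M(y))\ge2^{-|y|}\prod_{j\ge1}\Bigl(1-\frac1{4j^2}\Bigr)\ge2^{-|y|-1}.
\]
Claim (ii) holds because $u$ flips cannot reverse a lead of more than $2u$. For (iii), induction on $j\le J$ gives $e_j\le144jJ^4\tau(i)^2\le i$, since $e=e_{j-1}+144J^4\tau(i)^2$ is at most $i$ and so satisfies the defining inequality.
\end{IEEEproof}

The third way announces $\ell$ bits at once, when $\ell$ is already known. It uses the parts of large balls which other balls do not cover. Bogdanov and Mossel~\cite{BM11} used such sets to extract common random bits from correlated sources.

\begin{lemma}\label{cells}
Given $\ell,u,i\in\N^+$ with $i\ge1024\ell$ and $2u\le\sqrt{\ell i}$, one can compute sets $B_v\subseteq\{0,1\}^i$, $0\le v<2^\ell$, at pairwise distance more than $2u$, such that
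\[
  \mu(B_v)\ge2^{-\ell-2-600u\sqrt{\ell/i}}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\beta(j)$ be the density of a ball of radius $j$ in $\{0,1\}^i$, and let $r$ be the largest integer with $\beta(r)\le2^{-\ell-1}$. Then $r+1\le i/2$. Since $\beta(r+1)>e^{-2\ell}$, Hoeffding's inequality gives $r+1>i/2-\sqrt{\ell i}$.

Put $w=2\sqrt{\ell i}\le i/16$ and $L=\lfloor i/(16w)\rfloor$, so that $i/(32w)\le L\le w$. Let $r-2u<j\le r+1$. Then $j\ge i/2-w$, and for $j-L<y\le j$ we have
\[
  \binom i{y-1}\Big/\binom iy\ge\frac{i/2-2w}{i/2+2w}\ge1-\frac{8w}i.
\]
As $8wL/i\le1/2$, each of $\binom i{j-1},\dots,\binom i{j-L}$ is at least $\frac12\binom ij$. Thus
\[
  \beta(j)/\beta(j-1)\le1+2/L\le1+128\sqrt{\ell/i}.
\]
Multiplying over the $2u+1\le3u$ values of $j$ gives
\[
  \beta(r-2u)\ge2^{-\ell-1}e^{-384u\sqrt{\ell/i}}.
\]

Choose centers $z_0,z_1,\dots$ in turn. Let $B_v$ be the ball of radius $r-2u$ about $z_v$, with the balls of radius $r$ about the earlier centers removed. The removed set has density at most $1/2$. By averaging, some $z_v$ gives $\mu(B_v)\ge\beta(r-2u)/2$, and we take the first such center. The distance condition follows from the triangle inequality, and the density bound from $e^{384}<2^{600}$.
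\end{IEEEproof}

We now combine the three lemmas. Applying \eqref{index} twice describes $s$ by $k^*$, an index for $n$, and an index for $s$, where $n=H(s)$ and $k=H(n)$. The total length is $n+O(1)$, and only the first two parts need protection.

\begin{theorem}\label{upper}
For every error bound $t$ there exist a $t$-robust prefix-free machine $V$ and $c\in\N$ such that
\[
  H_V(s)\le H(s)+c\,\Delta_t(H(s))+c
\]
for all $s\in\X$.
\end{theorem}

\begin{IEEEproof}
Divide the positions of a string into three \textit{tracks} according to their residue modulo $3$. Noise bounded by $t$ acts on each track as noise bounded by the error bound $\tau(i)=t(3i)$. We use Lemmas~\ref{tags} and~\ref{majority} for this $\tau$. By Cantor pairing, we rename the strings of Lemma~\ref{tags} as $w(R,z)$, for $R\in\N$ and $z\in\X$, so that
\[
  |w(R,z)|=O(\log(R+1)+|z|+1).
\]

Consider a tuple $\phi=(R,z,y,v)$ with $R\in\N^+$, $y\in\Dom U$, $z\in\{\lambda,y\}$, and $v\in\N$. Put
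\[
  k=U(y),\quad \ell=k-|y|+d_0,\quad L=|w(R,z)|.
\]
We call $\phi$ a \textit{header} if the following conditions hold.
\begin{enumerate}
\item[(a)] $1\le\ell\le k$, $v<2^\ell$, the number $n=P(k,v)$ is defined, and $L\le n/3$.
\item[(b)] Some $i$ with $1024k\le i\le n/3$ satisfies $\tau(i)\le R\sqrt{i/k}$ and $2\tau(i)\le\sqrt{\ell i}$.
\item[(c)] If $z=\lambda$, then $e_{|y|}$ is defined and is at most $n/3$.
\end{enumerate}
The set of headers is r.e. Take the least $i$ in (b), which depends only on $R$ and $y$, and let $B_v$ be given by Lemma~\ref{cells} for $\ell$, $\tau(i)$, and $i$. For $N\ge n$, let $G(\phi,N)$ be the set of strings of length $N$ such that the first track begins with $w(R,z)$, the second track begins with an element of $M(y)$ in case $z=\lambda$, and the third track begins with an element of $B_v$. Its density is at least
\[
  2^{-L}\,2^{-|y|-1}\,2^{-\ell-2-600R}.
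\]
Hence, with $N_\phi=n+L+600R+2d_0+3$,
\begin{equation}\label{room}
  \#G(\phi,N)\ge2^{N-N_\phi}\,2^{n-k+d_0}.
\end{equation}

For distinct headers $\phi$ and $\phi'$, the sets $G(\phi,N)$ and $G(\phi',N')$ are $t$-separated, whatever $N$ and $N'$ are. Indeed, if $(R,z)\ne(R',z')$, the first track separates them. If $(R,z)=(R',z')$ and $y\ne y'$, then $z=\lambda$ and the strings $y,y'$ are not comparable, so the second track separates them. Otherwise only $v$ differs. Then $\ell$ and $i$ agree, and the third track separates them.

For each header $\phi$ and each $j$, let $V$ map the $j$th element of $G(\phi,N_\phi)$ to $P(n,j)$, if this is defined. In addition, for each $s$, let $V$ map to $s$ the string of length $3|w(0,s)|$ whose first track is $w(0,s)$ and whose other bits are $0$. The first track separates these additional codewords from each other and from all sets $G(\phi,N)$. Thus $V$ is a well-defined partial recursive function. Since codewords with the same header have the same length, $V$ is $t$-robust.

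It remains to bound $H_V(s)$. The additional codewords take care of any finite set of symbols, so let $n=H(s)$ be large. Put $k=H(n)$ and $y=k^*$. Then $|y|=O(\log k)$ and $k/2\le\ell\le k$. By \eqref{index}, $P(k,v)=n$ for some $v<2^\ell$. Let $i_0$ minimize $\tau(i)\sqrt{k/i}$ over $1024k\le i\le n/3$, and let $R$ be the minimum rounded up. Lemma~\ref{regular} gives
\[
  R=O(\Delta_t(n)+1)=o(k).
\]
Hence $2\tau(i_0)\le2R\sqrt{i_0/k}\le\sqrt{\ell i_0}$, and (b) holds.

If $144|y|^5R^2\le k$, choose $z=\lambda$. In this case $144|y|^5\tau(i_0)^2\le i_0$, so (c) holds by Lemma~\ref{majority}(iii). Otherwise $R^2>k/(144|y|^5)\ge|y|^2$, and we choose $z=y$. In both cases $L=O(R)$, and in particular $L\le n/3$. Thus $\phi=(R,z,y,v)$ is a header. By \eqref{index} and \eqref{room}, $s$ has a codeword of length $N_\phi=n+O(R)$, as required.
\end{IEEEproof}

For example, let $t(i)=\lceil i^\alpha\rceil$ with a rational $\alpha\in[1/2,1)$. Then $\Delta_t(n)=\Theta(H(n)^\alpha)$, so the cost for $s$ has order $H(H(s))^\alpha$. The next corollary says exactly when the cost is bounded.

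\begin{corollary}\label{threshold}
Let $t$ be an error bound. A $t$-robust optimal prefix-free machine exists if and only if
\begin{equation}\label{criterion}
  \min_{1\le i\le n}\frac{t(i)}{\sqrt i}=O\Bigl(\frac1{\sqrt{\log n}}\Bigr).
\end{equation}
In particular, one exists if $t(i)=O(\sqrt{i/\log i})$, and none exists if $t(i)/\sqrt{i/\log i}\to\infty$.
\end{corollary}

\begin{IEEEproof}
By Theorems~\ref{lower} and~\ref{upper}, such a machine exists exactly when $\Delta_t$ is bounded on the range of $H$. By \eqref{lip}, this range has bounded gaps. So by \eqref{lip} and Lemma~\ref{regular}, the condition is that $\Delta_t(n)$ be bounded on all of $\N$.

Suppose that it is bounded. By the Kraft inequality, some $m\in[n/2,n]$ has $H(m)\ge\log(n/2)$. For large $n$, an index $i$ attaining $\Delta_t(m)$ then witnesses \eqref{criterion}.

Conversely, assume \eqref{criterion}, and let $i$ attain the minimum there. Since $t(i)\ge1$, we have $H(n)=O(\log n)=O(i)$. Put $k=\min\{i,H(n)\}$. Then $H(n)=O(k)$ and
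\[
  \Delta_t(k,n)\le t(i)\sqrt{H(n)/i}=O(1).
\]
Lemma~\ref{regular} gives $\Delta_t(n)=O(1)$.

For the first special case, take $i=n$ in \eqref{criterion}. In the second, fix any $K$. Then $t(i)/\sqrt i\ge K/\sqrt{\log i}$ for all $i$ outside a finite set. Since $t\ge1$, the minimum in \eqref{criterion} is at least $K/\sqrt{\log n}$ for all large $n$.
\end{IEEEproof}

\section{The Correction of Codewords}\label{correction}

Appending a parity bit to each codeword preserves both optimality and $t$-robustness. Thus an optimal machine can also detect a single error in a codeword. In this section we determine the cost of correcting errors.

Let $t\in\N^+$ be a constant, so that $\Gamma_t(p)$ is the whole ball of radius $t$ about $p$. We call a prefix-free machine $C$ \textit{$t$-correcting} if it is $t$-robust and $\Gamma_t(p)\cap\Gamma_t(q)=\emptyset$ for all codewords $p,q$ with $C(p)\ne C(q)$. Part (i) below is the algorithmic form of the known combination of the Kraft and sphere-packing inequalities~\cite{BS88,WSU01}. Part (ii) shows that this bound is attained within an additive constant, for all symbols at once.

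\begin{theorem}\label{correct}
Let $t\in\N^+$.
\begin{enumerate}
\item Every $t$-correcting machine $C$ satisfies
$H_C(s)\ge H(s)+t\log H(s)-O(1)$.
\item Some $t$-correcting machine $V$ satisfies
$H_V(s)\le H(s)+t\log H(s)+O(1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Extend $C$ to a prefix-free machine by giving all of $\Gamma_t(p)$ the value $C(p)$. If $m=H_C(s)<\infty$, then \eqref{counts} applied to the extension gives $\binom mt\le2^{m-H(s)+O(1)}$. Since also $m\ge H(s)-O(1)$, the claim follows.

(ii) We modify the proof of Theorem~\ref{upper}. For a header $\phi$, take the least $N$ with $N\ge N_\phi+t\log(2N)$. A shortened BCH code of length $N$ and minimum distance more than $2t$ needs at most $t\lceil\log(N+1)\rceil$ check bits~\cite[Ch.~9]{MS77}, and so has at most $(2N)^t$ cosets. By \eqref{room}, some coset contains at least $2^{n-k+d_0}$ elements of $G(\phi,N)$. Find such a coset, and use these elements in place of $G(\phi,N_\phi)$.

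Codewords with the same header now have equal length and distance more than $2t$. All other pairs of codewords are $t$-separated, as before. Hence the machine is $t$-correcting. Since $\Delta_t$ is bounded, the header chosen for $s$ has $N_\phi=H(s)+O(1)$, and therefore $N=H(s)+t\log H(s)+O(1)$.
\end{IEEEproof}

\section{The Boundaries under Random Noise}\label{random}

In this section each bit is flipped independently with probability $\delta$. We fix rationals $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$, on which the implied constants may depend, and put
\[
  \rho=1-2\delta,\qquad
  \kappa=\frac1{\rho^2}-1=\frac{4\delta(1-\delta)}{(1-2\delta)^2}.
\]
Writing bits as $\pm1$, let $W_\alpha(y|x)=\prod_i(1+\alpha x_iy_i)/2$ for strings of equal length, and let $W_\alpha(F|x)=\sum_{y\in F}W_\alpha(y|x)$. Our channel is $W_\rho$. Note that $W_\gamma$ followed by $W_\rho$ is $W_{\gamma\rho}$.

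\begin{definition}
A prefix-free machine $C$ is \emph{$(\delta,\varepsilon)$-robust} if there is an r.e.\ prefix-free set $D$ such that $W_\rho(D^{=|p|}\,|\,p)\ge1-\varepsilon$ for every $p\in\Dom C$.
\end{definition}

A receiver who cuts the stream after an element of $D$ then finds the end of the current codeword with probability at least $1-\varepsilon$.

The exponent $\rho^2$ in the spreading of sets under this channel is due to Ahlswede and G\'acs~\cite{AG76}, and it also governs the extraction of common randomness~\cite{GR16}. We need an effective form of its attainability, in polynomial dimension. The proof follows Feinstein's greedy argument~\cite{Fe54}.

\begin{lemma}\label{soft}
Fix a rational $\eta\in(0,1/2)$. Given $k\in\N^+$, one can compute $m_k=O(k^2)$ and disjoint sets $F_v\subseteq\{0,1\}^{m_k}$, for $v\in\{0,1\}^k$, such that each set
\[
  B_v=\{\,x\mid W_\rho(F_v|x)\ge1-\eta\,\}
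\]
has density at least $2^{-k/\rho^2-O(\sqrt k)}$.
\end{lemma}

\begin{IEEEproof}
Let $a$ be a large integer depending on $\eta$. Put $\gamma=1/(2\lceil\sqrt k\rceil)$ and
\[
  m=m_k=\bigl\lceil2(k\ln2+a\sqrt k)/(\gamma\rho)^2\bigr\rceil.
\]
For $0<\alpha\le1/2$ and $y$ drawn from $W_\alpha(\cdot|z)$, the variable $\Lambda_\alpha=\ln(2^mW_\alpha(y|z))$ is a sum of $m$ independent terms. Each has absolute value at most $2\alpha$ and mean between $\alpha^2/2$ and $\alpha^2/2+\alpha^4$. Thus $\Lambda_{\gamma\rho}$ has mean at least $k\ln2+a\sqrt k$ and variance at most $8(a+1)k$. Define
\[
  S(z)=\{\,y\mid2^mW_{\gamma\rho}(y|z)\ge2^{k+3}/\eta\,\}.
\]
Then $\mu(S(z))\le\eta2^{-k-3}$. For large $a$, Chebyshev's inequality gives $W_{\gamma\rho}(S(z)|z)\ge1-\eta/8$ for all $k$ and $z$.

Construct the sets $F_v$ in turn. The union $F$ of the earlier ones has density at most $\eta/8$. This density is the average of $W_{\gamma\rho}(F|z)$ over $z$, so we can find $z_v$ with $W_{\gamma\rho}(F|z_v)\le\eta/8$. Put $F_v=S(z_v)\setminus F$. Then $W_{\gamma\rho}(F_v|z_v)\ge1-\eta/4$, and Markov's inequality gives $W_\gamma(B_v|z_v)\ge3/4$.

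By Chebyshev's inequality again, $\Lambda_\gamma\le(k\ln2)/\rho^2+O(\sqrt k)$ with probability at least $3/4$. Hence $B_v$ has a subset of $W_\gamma(\cdot|z_v)$-probability at least $1/2$ on which $2^mW_\gamma(x|z_v)\le2^{k/\rho^2+O(\sqrt k)}$. The density bound follows.
\end{IEEEproof}

For the converse we use the Bonami--Beckner inequality~\cite{Bo70,Be75}. It states that, for $q\ge1$ and with norms taken under the uniform measure, the function $Tf(x)=\sum_yW_\rho(y|x)f(y)$ satisfies
\begin{equation}\label{hyper}
  \|Tf\|_q\le\|f\|_{1+\rho^2(q-1)}.
\end{equation}

Protecting a $k$-bit description of the length by a capacity-achieving code would cost about $(1/(1-h_2(\delta))-1)k$ extra bits, where $h_2$ is the binary entropy. The next theorem shows that the true coefficient is $\kappa$, which is strictly smaller because $h_2(\delta)>4\delta(1-\delta)$.

\begin{theorem}\label{bsc}
Write $k=H(H(s))$.
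\begin{enumerate}
\item Every $(\delta,\varepsilon)$-robust machine $C$ satisfies
$H_C(s)\ge H(s)+\kappa k-O(\sqrt k)$.
\item Some $(\delta,\varepsilon)$-robust machine $V$ satisfies
$H_V(s)\le H(s)+\kappa k+O(\sqrt k)$.
\end{enumerate}
In particular, no optimal prefix-free machine is $(\delta,\varepsilon)$-robust.
\end{theorem}

\begin{IEEEproof}
(i) Let $D$ witness the robustness of $C$, and put $A=(\Dom C)^{=m}$. Applying \eqref{hyper} to the indicator function of $D^{=m}$ gives
\[
  (1-\varepsilon)^q\mu(A)\le\mu(D^{=m})^{q/(1+\rho^2(q-1))}.
\]
The last exponent is $\rho^{-2}-O(1/q)$. Taking $q=\sqrt{H(m)}$ and using \eqref{count}, we find $c\in\N$ such that
\[
  \mu(A)\le2^{-H(m)/\rho^2+c\sqrt{H(m)}}
\]
for all $m$. By this bound and \eqref{count}, Lemma~\ref{few} applies with $g(x,m)=\max\{0,\lfloor\kappa x-c\sqrt x\rfloor\}$. For $m=H_C(s)<\infty$ it gives
\[
  m\ge H(s)+\kappa H(m)-O(\sqrt{H(m)}).
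\]
If $m>H(s)+\kappa k$, there is nothing to prove. Otherwise $|m-H(s)|=O(k)$, so $H(m)=k+O(\log(k+1))$ by \eqref{lip}, and the claim follows.

(ii) Put $\eta=\varepsilon/2$. Fix a computable prefix-free encoding $k\mapsto\bar k$ of $\N^+$ with $|\bar k|=O(\log(k+1))$. Obtain $r_k$ by repeating the bit in position $j$ of $\bar k$ exactly $2bj+1$ times, where the integer $b$ satisfies $\sum_{j\ge1}e^{-\rho^2bj}\le\eta$. Then $|r_k|=O(\log^2(k+1))$. By Hoeffding's inequality, the block majorities of $r_k$ still spell $\bar k$ after transmission, except with probability at most $\eta$.

For $v\in\Dom U$, put $k=|v|$ and $n=U(v)$, and take $F_v$ and $B_v$ from Lemma~\ref{soft}. Let $l\in\N$ be least such that the set of concatenations $G_v=r_kB_v\{0,1\}^l$ has at least $2^{n-k+d_0}$ elements. Let $V$ map the $j$th element of $G_v$ to $P(n,j)$, if this is defined. Since $\eta<1/2$, the sets $B_v$ with $|v|=k$ are disjoint. Hence $V$ is a well-defined prefix-free machine.

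Let $D$ be the union, over $v\in\Dom U$, of the sets $rF_v\{0,1\}^l$, where $r$ ranges over the strings of length $|r_k|$ whose block majorities spell $\bar k$. This set is r.e. The positions of the blocks do not depend on $k$, so two comparable elements of $D$ have the same $k$, then the same $v$, and therefore the same length. Thus $D$ is prefix-free. Each codeword arrives as an element of $D$ with probability at least $1-2\eta$, so $V$ is $(\delta,\varepsilon)$-robust.

Finally, given $s$, take $n=H(s)$ and $v=n^*$. By \eqref{index} and Lemma~\ref{soft}, $s$ has a codeword of length at most
\[
  |r_k|+\max\bigl\{m_k,\ n-k+k/\rho^2+O(\sqrt k)\bigr\}.
\]
We have $|r_k|=O(\sqrt k)$, and $m_k=O(k^2)\le n$ for large $n$. The claim follows.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{AG76} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \textit{Ann. Probab.}, vol.~4, pp.~925--939, 1976.

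\bibitem{Be75} W. Beckner, ``Inequalities in Fourier analysis,'' \textit{Ann. of Math.}, vol.~102, pp.~159--182, 1975.

\bibitem{BS88} M. A. Bernard and B. D. Sharma, ``Some combinatorial results on variable length error correcting codes,'' \textit{Ars Combin.}, vol.~25B, pp.~181--194, 1988.

\bibitem{BM11} A. Bogdanov and E. Mossel, ``On extracting common random bits from correlated sources,'' \textit{IEEE Trans. Inform. Theory}, vol.~57, pp.~6351--6355, 2011.

\bibitem{Bo70} A. Bonami, ``\'Etude des coefficients de Fourier des fonctions de $L^p(G)$,'' \textit{Ann. Inst. Fourier}, vol.~20, pp.~335--402, 1970.

\bibitem{BFNV05} H. Buhrman, L. Fortnow, I. Newman, and N. Vereshchagin, ``Increasing Kolmogorov complexity,'' in \textit{Proc. STACS}, 2005.

\bibitem{C75} G. J. Chaitin, ``A theory of program size formally identical to information theory,'' \textit{J. ACM}, vol.~22, pp.~329--340, 1975.

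\bibitem{DH10} R. G. Downey and D. R. Hirschfeldt, \textit{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{Fe54} A. Feinstein, ``A new basic theorem of information theory,'' \textit{IRE Trans. Inform. Theory}, vol.~4, pp.~2--22, 1954.

\bibitem{GR16} V. Guruswami and J. Radhakrishnan, ``Tight bounds for communication-assisted agreement distillation,'' in \textit{Proc. Computational Complexity Conference}, 2016.

\bibitem{Ha66} L. H. Harper, ``Optimal numberings and isoperimetric problems on graphs,'' \textit{J. Combin. Theory}, vol.~1, pp.~385--393, 1966.

\bibitem{KV26} A. Kozachinskiy and N. Vereshchagin, ``Maximal Kolmogorov complexity in a Hamming ball,'' arXiv:2609.11362, 2026.

\bibitem{MS77} F. J. MacWilliams and N. J. A. Sloane, \textit{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Ma86} K. Marton, ``A simple proof of the blowing-up lemma,'' \textit{IEEE Trans. Inform. Theory}, vol.~32, pp.~445--446, 1986.

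\bibitem{Ne21} J. N\'eraud, ``Variable-length codes independent or closed with respect to edit relations,'' arXiv:2104.14185, 2021.

\bibitem{Ne62} P. G. Neumann, ``On a class of efficient error-limiting variable-length codes,'' \textit{IRE Trans. Inform. Theory}, vol.~8, no.~5, pp.~260--266, 1962.

\bibitem{T10} K. Tadaki, ``Properties of optimal prefix-free machines as instantaneous codes,'' arXiv:1007.4294, 2010.

\bibitem{WSU01} T. Wenisch, P. F. Swaszek, and A. K. Uht, ``Combined error correcting and compressing codes,'' in \textit{Proc. IEEE Int. Symp. Inform. Theory}, 2001, p.~238.

\end{thebibliography}

\end{document}
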